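\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\N{\mathcal{N}}
\def\B{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Levenberg-Marquardt method with Singular Scaling\\ as a Nash-Moser scheme and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Levenberg-Marquardt method with singular scaling converges quadratically under an error bound. In the problems that motivate it, however, such a bound holds only with a loss of derivatives. We prove that the unmodified method overcomes this loss when the scaling is a differential operator of sufficiently high order. Its order of convergence tends to two as the order of the scaling grows, uniformly under spectral discretization. Solutions need not be isolated, and their existence is part of the conclusion. The method is therefore a Nash-Moser scheme that needs no smoothing step and no knowledge of an inverse. In particular, it computes KAM invariant circles and isometric immersions. For conditionally stable inverse problems with noise level $\delta$, the discrepancy principle stops it after $O(\log\log(1/\delta))$ steps with a H\"older error bound whose exponent is sharp. With the identity as scaling, the same procedure can fail to regularize.
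\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F$ be a differentiable map between real Hilbert spaces $X_0$ and $Y$, with derivative $J$. This work is about solving $F(x)=0$ by the iteration
\begin{align}
(J_k^*J_k+\lambda_kL^*L)d_k&=-J_k^*F_k,\qquad \lambda_k=\|F_k\|^2,\label{s1}\\
x_{k+1}&=x_k+d_k,\label{s2}
\end{align}
where $F_k=F(x_k)$, $J_k=J(x_k)$, and $L$ is a fixed operator that may be unbounded and may have a null space.

This is the Levenberg-Marquardt method with Singular Scaling (LMMSS) of Boos, Gon\c{c}alves and Baz\'an \cite{BGB}. Extending the work of Yamashita and Fukushima \cite{YF}, they proved local quadratic convergence in $\R^n$ under the error bound
\begin{equation}\label{eb}
\operatorname{dist}(x,F^{-1}(0))\le c\,\|F(x)\|.
\end{equation}
In their heat conduction experiments, derivative operators $L$ gave better reconstructions than $L=I$, in fewer steps. Their theorem does not explain this, since it applies equally to $L=I$. Moreover, in ill-posed problems the residual controls the error only with a \emph{loss of derivatives}. The constant in \eqref{eb} then blows up under mesh refinement, and the guaranteed region of convergence shrinks with it.

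Loss of derivatives is also the obstacle that Nash \cite{Nash} and Moser \cite{Moser} removed by inserting smoothing operators into Newton's method. Our main result, Theorem~\ref{thm:main}, shows that LMMSS removes it without modification. Roughly speaking, let $\kappa$ be the number of lost derivatives divided by the order of $L$. If $\kappa\le1/64$, then near an approximate solution
\[
\|F_{k+1}\|\le\|F_k\|^{2-31\kappa},
\]
and the iterates converge to a zero of $F$. The derivative need not be injective or surjective, and its range need not be closed. A nontrivial null space must satisfy a regularity condition. We show that this condition cannot be omitted for fixed $L$, and that it becomes unnecessary for a simple iteration-dependent scaling. The analysis of such scalings was left open in \cite{BGB}.

Later work on LMMSS treats nonzero residuals \cite{F24} and regularization under a tangential cone condition \cite{F25}, both in $\R^n$. The theory under H\"older error bounds in \cite{AAFV} is also finite-dimensional. In Hilbert spaces, Hanke \cite{Hanke} uses a tangential cone condition, which excludes curved solution sets. Jin and Tautenhahn \cite{JT} obtain optimal error rates in Hilbert scales, for injective derivatives with two-sided bounds and damping that decreases at most geometrically. Jiang, Feng and Zou \cite{JFZ} prove quadratic convergence for Robin problems with squared-residual damping, assuming a Lipschitz-type stability estimate. Under H\"older stability, Ishida, Nagayasu and Nakamura \cite{INN} obtain linear or sublinear rates with Hanke's parameter and ask whether faster rates can be proved; see \cite{IN} for Banach spaces.

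In the Nash-Moser literature, an exact or approximate inverse of the linearization is usually part of the algorithm \cite{Moser,Zehnder,Hamilton}, also in Jerome's numerical version \cite{Jerome}. Ekeland and S\'er\'e \cite{ES} solve a sequence of nonlinear Galerkin problems instead. Here, inverses appear only in the proof. We take from \cite{Moser} the idea of letting a high norm grow while a low norm decays, and from \cite{Zehnder} the use of an approximate linearization. The new difficulty is that \eqref{s1} penalizes a single intermediate seminorm, and so directly controls neither of the two norms. To our knowledge, the Levenberg-Marquardt iteration had not been shown to converge under Nash-Moser hypotheses.

Section~\ref{sec:pre} contains the assumptions and two auxiliary lemmas, and Section~\ref{sec:local} the main theorem. Section~\ref{sec:noise} treats noisy data for injective problems, where scalings of low order suffice. Applications are given in Section~\ref{sec:app}, and Section~\ref{sec:final} concludes.

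\section{Preliminaries and auxiliary results}\label{sec:pre}

Let $L$ be a closed, densely defined operator from $X_0$ to a Hilbert space. The operator $\Lambda=(I+L^*L)^{1/2}$ generates a Hilbert scale $X_t$ with norms $\|x\|_t=\|\Lambda^tx\|_0$. Thus $X_1=D(L)$ and $X_2=D(L^*L)$. Let $P_N$ be the spectral projector of $\Lambda$ for $[1,N]$. The spectral theorem gives the interpolation inequality $\|x\|_{(1-\theta)t+\theta t'}\le\|x\|_t^{1-\theta}\|x\|_{t'}^\theta$ and, for $t\le t'$ and $0\le\kappa\le1$,
\begin{gather}
\|P_Nx\|_{t'}\le N^{t'-t}\|x\|_t,\qquad \|x-P_Nx\|_t\le N^{t-t'}\|x\|_{t'},\label{smooth}\\
|\ip{Lx}{Lh}|\le\|x\|_{2-\kappa}\|h\|_\kappa\qquad(x\in X_{2-\kappa},\ h\in X_1).\label{pair}
\end{gather}

Fix $x_0\in X_2$, $\rho>0$, $c\ge1$ and $\kappa\in(0,1/64]$, and put
\[
\B=\{x\in X_{3/2}:\|x-x_0\|_{3/2}\le\rho\},\qquad r=r(x)=\|F(x)\|,\qquad b=b(x)=1+\|x\|_2 .
\]
In this section and the next, $\lesssim$ hides constants that depend only on $c$, $\kappa$ and $\rho$. Operator norms are taken from $X_0$ to $Y$.

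\begin{assumption}[Smoothness and completeness]\label{A1}
$F$ is Fr\'echet differentiable on an open subset of $X_0$ containing $\B$. For $x,x'\in\B$ and $v\in X_1$,
\[
\|J(x)\|\le c,\qquad\|J(x)-J(x')\|\le c\|x-x'\|_0,\qquad\|v\|_0\le c(\|J(x)v\|+\|Lv\|).
\]
\end{assumption}

The last inequality is the completeness condition of \cite{BGB}. Write $F=F(x)$ and $J=J(x)$. If $r>0$, the Lax-Milgram lemma gives a unique $d\in X_1$ such that
\begin{equation}\label{weak}
\ip{F+Jd}{Jw}+r^2\ip{Ld}{Lw}=0,\qquad\forall w\in X_1 .
\end{equation}
This is the meaning of \eqref{s1}. The step $d$ minimizes $\|F+Jd\|^2+r^2\|Ld\|^2$. If $r=0$, we set $d=0$.

\begin{assumption}[Error bound with loss $\kappa$]\label{A2}
For each $x\in\B\cap X_2$ there are $e\in X_{2-\kappa}$ and a bounded linear operator $A:X_0\to Y$ such that
\[
\|e\|_0+\|J(x)-A\|+\|F(x)-Ae\|^{1/2}\le c\,r^{1-\kappa}b^{\kappa},\qquad\|e\|_{2-\kappa}\le c\,b .
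\]
\end{assumption}

To explain the name, suppose that there is a zero $\bar x$ with $\|x-\bar x\|_0\lesssim r^{1-\kappa}b^\kappa$ and $\|x-\bar x\|_{2-\kappa}\lesssim b$, and that $J$ is Lipschitz between $x$ and $\bar x$. Then we can take $e=x-\bar x$ and $A=J(\bar x)$. Alternatively, $e$ can be an exact or approximate Newton correction, in which case no zero has to be known.

\begin{assumption}[Regular null space]\label{A3}
For each such $x$ and $A$, the space $\N=\{z\in X_1:Az=0\}$ has the following properties.
\begin{itemize}
\item[(a)] $\inf_{z\in\N}\|h-z\|_\kappa\le c\,\|Ah\|^{1-2\kappa}\|h\|_1^{2\kappa}$ for all $h\in X_1$.
\item[(b)] If $f\in X_0$ and $z\in\N$ satisfy $\ip{Lz}{Lw}=\ip fw_0$ for all $w\in\N$, then $z\in X_{2-\kappa}$ and $\|z\|_{2-\kappa}\le c\,(\|f\|_0+b\|f\|_{-1})$.
\end{itemize}
\end{assumption}

Part (a) is a linearized error bound. Part (b) is elliptic regularity for $L^*L$ on $\N$, and it is void when $A$ is injective.

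In $\R^n$, with $J$ Lipschitz, completeness and \eqref{eb} imply all three assumptions near a zero, for every $\kappa$. Only (a) needs a comment. Let $\bar x_t$ be a zero nearest to $\bar x+th$. Any cluster point $z$ of $(\bar x_t-\bar x)/t$ as $t\downarrow0$ satisfies $J(\bar x)z=0$ and $\|h-z\|\le c\|J(\bar x)h\|$.

We call $x\in\B\cap X_2$ \emph{admissible} if $0<r\le(2c^2)^{-2}$ and $b\le r^{-1/2}$. At such a point we write
\[
E=J-A,\qquad[v]_A^2=\|Av\|^2+r^2\|Lv\|^2,\qquad[v]_J^2=\|Jv\|^2+r^2\|Lv\|^2 .
\]

\begin{lemma}\label{lem:psi}
Let Assumptions \ref{A1} and \ref{A2} hold, let $x$ be admissible, and put $\psi=P_{1/r}e$. Then
\[
\|E\|+\|\psi\|_0\lesssim r^{1-2\kappa},\quad\|\psi\|_1\lesssim1,\quad\|\psi\|_2\lesssim r^{-\kappa}b,\quad\|F-A\psi\|\lesssim r^{2-4\kappa}b\le r .
\]
Moreover,
\begin{equation}\label{coer}
\|v\|_1\lesssim r^{-1}\min\{[v]_A,[v]_J\},\qquad\forall v\in X_1 .
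\end{equation}
\end{lemma}
\begin{proof}
Since $b^\kappa\le r^{-\kappa}$, the bounds on $\|E\|$ and $\|\psi\|_0$ follow from Assumption~\ref{A2}. In particular, $c\|E\|\le c^2r^{1/2}\le1/2$. Hence $\|A\|\le2c$, and $A$ satisfies the completeness inequality with constant $2c$. This gives \eqref{coer}.

By \eqref{smooth}, $\|\psi\|_2\le cr^{-\kappa}b$ and $\|e-\psi\|_0\le cr^{2-\kappa}b$. The second inequality and $\|F-Ae\|\le c^2r^{2-4\kappa}$ bound $F-A\psi$. Finally, $\|\psi\|_1^2\le\|\psi\|_0\|\psi\|_2\lesssim r^{1-3\kappa}b\le1$.
\end{proof}

The factor $r^{-1}$ in \eqref{coer} is too large for fast convergence. The next lemma recovers almost all of it in a weaker norm. Its proof adapts the Aubin-Nitsche duality argument from finite element theory.

\begin{lemma}\label{lem:dual}
Let Assumptions \ref{A1}--\ref{A3} hold and let $x$ be admissible. Every $h\in X_1$ satisfies
\begin{equation}\label{distN}
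\inf_{z\in\N}\|h-z\|_\kappa\lesssim r^{-2\kappa}[h]_A .
\end{equation}
If in addition $\ip{Lh}{Lz}=0$ for all $z\in\N$, then $\|h\|_0\lesssim r^{-2\kappa}b\,[h]_A$.
\end{lemma}
\begin{proof}
Assumption~\ref{A3}(a) and \eqref{coer} give \eqref{distN}. The space $\N$ is closed in $X_1$, and $\|L\cdot\|$ is an equivalent norm on it by \eqref{coer}. So there is $\hat z\in\N$ with $\ip{L\hat z}{Lz}=\ip hz_0$ for all $z\in\N$. By Assumption~\ref{A3}(b), $\|\hat z\|_{2-\kappa}\le2cb\|h\|_0$. Using $\ip{L\hat z}{Lh}=0$ and \eqref{pair}, we get for every $z\in\N$
\[
\|h\|_0^2=\ip h{h-z}_0-\ip{L\hat z}{L(h-z)}\le(1+2cb)\|h\|_0\|h-z\|_\kappa .
\]
Now apply \eqref{distN}.
\end{proof}

\section{Local convergence}\label{sec:local}

The key lemma says that the LMMSS step behaves like a smoothed Newton step. It is of size about $r$ in $X_0$, it solves the linearized equation up to about $r^2$, and it is only mildly large in $X_2$.

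\begin{lemma}\label{lem:key}
Let Assumptions \ref{A1}--\ref{A3} hold and let $x$ be admissible. Then the solution $d$ of \eqref{weak} lies in $X_2$, and
\begin{equation}\label{key}
\|d\|_0\lesssim r^{1-5\kappa}b,\qquad\|F+Jd\|\lesssim r^{2-5\kappa}b,\qquad\|d\|_2\lesssim r^{-5\kappa}b .
\end{equation}
\end{lemma}
\begin{proof}
First, we study the model step $\tilde d\in X_1$ defined by
\begin{equation}\label{model}
\ip{A\psi+A\tilde d}{Aw}+r^2\ip{L\tilde d}{Lw}=0,\qquad\forall w\in X_1 .
\end{equation}
Taking $w=\tilde d$ gives $[\tilde d]_A\le\|A\psi\|\lesssim r$. Taking $w\in\N$ gives $\ip{L\tilde d}{Lw}=0$. Hence, by Lemma~\ref{lem:dual},
\begin{equation}\label{dt}
\|\tilde d\|_0\lesssim r^{1-2\kappa}b .
\end{equation}

Let $\hat z\in\N$ satisfy $\ip{L\hat z}{Lw}=\ip{L\psi}{Lw}$ for all $w\in\N$. We apply Assumption~\ref{A3}(b) with $f=L^*L\psi$, for which $\|f\|_0\le\|\psi\|_2$ and $\|f\|_{-1}\le\|\psi\|_1\lesssim1$. This yields $\|\psi-\hat z\|_{2-\kappa}\lesssim r^{-\kappa}b$.

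Put $v=\psi-\hat z+\tilde d$, so that $Av=A\psi+A\tilde d$. Taking $w=v$ in \eqref{model}, we find for every $z\in\N$
\[
[v]_A^2=r^2\ip{L(\psi-\hat z)}{Lv}=r^2\ip{L(\psi-\hat z)}{L(v-z)} .
\]
By \eqref{pair} and \eqref{distN}, $[v]_A^2\lesssim r^{2-3\kappa}b\,[v]_A$. Therefore
\begin{equation}\label{Av}
\|Av\|\lesssim r^{2-3\kappa}b .
\end{equation}

Second, we estimate $p=d-\tilde d$. Put $g=F-A\psi+E\tilde d$, so that
\begin{equation}\label{split}
F+Jd=Av+g+Jp .
\end{equation}
Lemma~\ref{lem:psi} and \eqref{dt} give $\|g\|\lesssim r^{2-4\kappa}b$. Subtracting \eqref{model} from \eqref{weak}, both with $w=p$, we obtain
\[
[p]_J^2=-\ip g{Jp}-\ip{Av}{Ep}\lesssim\big(\|g\|+r^{-1}\|Av\|\,\|E\|\big)[p]_J ,
\]
where we used \eqref{coer}. Thus $[p]_J\lesssim r^{2-5\kappa}b$ and $\|p\|_0\lesssim r^{1-5\kappa}b$. Together with \eqref{dt}--\eqref{split}, this proves the first two bounds in \eqref{key}.

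Finally, \eqref{weak} says that $r^2\ip{Ld}{Lw}=-\ip{J^*(F+Jd)}w_0$ for all $w\in X_1$. Hence $d\in D(L^*L)$ and $\|d\|_2\le\|d\|_0+cr^{-2}\|F+Jd\|$, which gives the third bound.
\end{proof}

It matters that \eqref{key} is linear in $b$. With $b^2$ in the last bound, the following induction would not close.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold and put $q=2-31\kappa$. There is $\varepsilon>0$, depending only on $c$, $\kappa$ and $\rho$, with the following property. If
\begin{equation}\label{start}
\|F(x_0)\|\le\min\big\{\varepsilon,\ (1+\|x_0\|_2)^{-1/(10\kappa)}\big\},
\end{equation}
then the iterates \eqref{s1}--\eqref{s2} remain in $\B\cap X_2$ and converge in $X_{3/2}$ to a zero $\hat x$ of $F$. For all $k\ge0$,
\[
\|F_{k+1}\|\le\|F_k\|^{q},\qquad\|x_k-\hat x\|_0\lesssim\|F_k\|^{1-15\kappa},\qquad\|x_{k+1}-\hat x\|_0\lesssim\|x_k-\hat x\|_0^{2-61\kappa}.
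\]
\end{theorem}
\begin{proof}
Write $r_k=r(x_k)$ and $b_k=b(x_k)$. Take $\varepsilon\le(2c^2)^{-2}$ and note that $q\ge97/64>3/2$. We prove by induction that
\begin{equation}\label{ind}
x_k\in\B\cap X_2,\qquad r_k\le\varepsilon^{q^k},\qquad b_k\,r_k^{10\kappa}\le1 .
\end{equation}
For $k=0$ this is \eqref{start}. Suppose that \eqref{ind} holds up to the index $k$. If $r_k=0$, the sequence is constant from there on. Otherwise $x_k$ is admissible, and \eqref{key} gives
\begin{equation}\label{step}
\|d_k\|_0\lesssim r_k^{1-15\kappa},\qquad\|F_k+J_kd_k\|\lesssim r_k^{2-15\kappa},\qquad\|d_k\|_2\lesssim r_k^{-15\kappa}.
\end{equation}
By interpolation, $\|d_k\|_{3/2}\lesssim r_k^{1/4-15\kappa}\le r_k^{1/64}$, and the same holds for the earlier steps. Since $\sum_j\varepsilon^{q^j/64}\to0$ as $\varepsilon\to0$, we have $x_{k+1}\in\B\cap X_2$ for small $\varepsilon$. Then
\[
r_{k+1}\le\|F_k+J_kd_k\|+\tfrac c2\|d_k\|_0^2\le Cr_k^{2-30\kappa},\qquad b_{k+1}\le b_k+\|d_k\|_2\le Cr_k^{-15\kappa},
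\]
with $C$ independent of $k$ and $\varepsilon$. If $C\varepsilon^\kappa\le1$, then $r_{k+1}\le r_k^q$. Consequently
\[
b_{k+1}r_{k+1}^{10\kappa}\le Cr_k^{(10q-15)\kappa},
\]
which is at most $1$ for small $\varepsilon$ because $10q>15$. This completes the induction.

The series $\sum_k\|d_k\|_{3/2}$ converges, so $x_k\to\hat x\in\B$ and $F(\hat x)=0$. Summing the first bound in \eqref{step}, with $r_{j+1}\le r_j/2$, gives $\|x_k-\hat x\|_0\lesssim r_k^{1-15\kappa}$. The last claim follows from $r_k\le c\|x_k-\hat x\|_0$ and $q(1-15\kappa)\ge2-61\kappa$.
\end{proof}

Since $r_{k+1}/r_k\le\varepsilon^{1/2}$, the line search of \cite[Algorithm 1]{BGB} accepts all these steps when $\varepsilon$ is small. The result also passes to the spaces $V_N=P_NX_0$, which are finite-dimensional when $X_1$ embeds compactly in $X_0$.

\begin{corollary}[Mesh independence]\label{cor:mesh}
Let Assumptions \ref{A1}--\ref{A3} hold, and compute each step by solving \eqref{weak} in $V_N$, with $N\ge3$. There is $\varepsilon>0$, independent of $N$, such that \eqref{start} implies $r_{k+1}\le r_k^q$ until $r_k<1/N$. This takes at most $1+\log_q\log N$ steps.
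\end{corollary}
\begin{proof}
Let $x$ be admissible with $r\ge1/N$. The discrete step $d^N$ is the $[\cdot]_J$-orthogonal projection of $d$ onto $V_N$. By \eqref{smooth} and \eqref{key},
\[
[d-d^N]_J\le[d-P_Nd]_J\lesssim(N^{-2}+rN^{-1})\|d\|_2\lesssim r^{2-5\kappa}b .
\]
With \eqref{coer}, this gives the first two bounds of \eqref{key} for $d^N$. The third follows from $r^2L^*Ld^N=-P_NJ^*(F+Jd^N)$. The induction above uses no other property of the step.
\end{proof}

We now turn to the role of Assumption~\ref{A3}. The following fact is proved in the appendix.

\begin{proposition}\label{prop:cex}
For each $\kappa$ there are an operator $L$ and a linear map $F$ that satisfy Assumptions \ref{A1}, \ref{A2} and \ref{A3}(a), but for which the following holds. For all $x_0$ in a dense open subset of $X_2$, the residuals of LMMSS do not converge to zero with any Q-order greater than one.
\end{proposition}

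On the other hand, the error bound alone suffices if the scaling may change with $k$. The penalty below controls both norms directly, which brings the argument close to Moser's.

\begin{theorem}\label{thm:var}
Replace $L$ in \eqref{s1} by $L_k=I+\|F_k\|L^*L$. Then Theorem~\ref{thm:main} holds without Assumption~\ref{A3}.
\end{theorem}
\begin{proof}
At an admissible point, $d$ now minimizes $\|F+Jd\|^2+r^2\|(I+rL^*L)d\|_0^2$ over $X_2$. We compare with $-\psi$ and use Lemma~\ref{lem:psi}:
\begin{align*}
\|F+Jd\|+r\|d\|_0+r^2\|L^*Ld\|_0&\lesssim\|F-A\psi\|+\|E\psi\|+r\|\psi\|_0+r^2\|\psi\|_2\\
&\lesssim r^{2-4\kappa}b .
\end{align*}
So \eqref{key} holds, and the induction is unchanged.
\end{proof}

\section{Noisy data and the discrepancy principle}\label{sec:noise}

Suppose now that only $F^\delta=F+\xi$ is available, where $\|\xi\|\le\delta$. As in the experiments of \cite{BGB}, we apply \eqref{s1}--\eqref{s2} to $F^\delta$. We put $r_k=\|F^\delta(x_k)\|$ and stop at the first index $k_*$ with $r_{k_*}\le\tau\delta$, where $\tau>1$ is fixed. In this section the previous assumptions are replaced by the following one, which requires injectivity but allows a much larger loss.

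\begin{assumption}\label{A4}
$F(x^\dagger)=0$, the derivative $J$ is Lipschitz on an $X_0$-ball around $x^\dagger$, and $A=J(x^\dagger)$ satisfies, for some $\beta\in(1/2,1]$,
\begin{equation}\label{stab}
\|h\|_0\le c\,\|Ah\|^\beta\|h\|_1^{1-\beta},\qquad\forall h\in X_1 .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:noise}
Let Assumption~\ref{A4} hold and let $1<q<2\beta$. There are $\varepsilon,C>0$ such that, if $\|x_0-x^\dagger\|_2\le\varepsilon$ and $0<\delta\le\varepsilon$, then $k_*\le1+\log_q\log(1/\delta)$ and
\[
\|x_{k_*}-x^\dagger\|_1\le C,\qquad\|A(x_{k_*}-x^\dagger)\|\le C\delta,\qquad\|x_{k_*}-x^\dagger\|_0\le C\delta^\beta .
\]
For $\delta=0$, we have $r_{k+1}\le r_k^q$ and $\|x_k-x^\dagger\|_0\le Cr_k^\beta$ for all $k$.
\end{theorem}
\begin{proof}
All constants below are independent of $k$, $\delta$, $\xi$ and $\varepsilon$. By \eqref{stab} and Young's inequality,
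\[
\ip uv_*=\ip{Au}{Av}+\ip{Lu}{Lv}
\]
is an equivalent inner product on $X_1$. It follows that
\begin{equation}\label{young}
\|h\|_0\lesssim r^{\beta-1}(\|Ah\|+r\|Lh\|),\qquad0<r\le1 .
\end{equation}
It also follows that the completeness condition holds near $x^\dagger$, so the steps are well defined there.

\emph{Spectral setting.} Write $A=WT$ in polar form on $(X_1,\ip\cdot\cdot_*)$. Here $W$ is an isometry into $Y$, and $T$ is injective with $0\le T\le I$. Moreover, $\ip{Lu}{Lv}=\ip{(I-T^2)u}v_*$. This plays the role of the generalized singular value decomposition in \cite{BGB}. Fix
\[
\nu\in(q-1,2\beta-1),\qquad a=1+\nu-\beta\in[\nu,\beta),\qquad\zeta=\tfrac12(1+\nu-q)\in(0,\nu).
\]
Let $h_j$ be the spectral component of $h$ for $T\in(2^{-j-1},2^{-j}]$. By \eqref{stab}, $\|h_j\|_0\lesssim2^{-j(\beta-a)}\|T^ah\|_*$. Summing over $j\ge0$ gives $\|h\|_0\lesssim\|T^ah\|_*$. By duality, for each $f\in X_0$ there is $w\in X_1$ with
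\begin{equation}\label{source}
\ip fh_0=\ip{T^aw}h_*\quad\forall h\in X_1,\qquad\|w\|_*\lesssim\|f\|_0 .
\end{equation}

Let $e=x-x^\dagger$ satisfy $\|e\|_*\le2$. By \eqref{stab}, $\|F(x)-Ae\|\lesssim\|e\|_0^2\lesssim\|e\|_0^{2-1/\beta}\|Ae\|$ near $x^\dagger$. So there is $\varepsilon_1>0$ such that
\begin{equation}\label{cone}
\|e\|_*\le2,\quad\|e\|_0\le\varepsilon_1\quad\Longrightarrow\quad\|Ae\|\le2\|F(x)\| .
\end{equation}

Put $e_k=x_k-x^\dagger$ and $S_k=\|T^{-\nu}e_k\|_*$. We claim that, for small $\varepsilon$, the hypotheses of \eqref{cone} hold for $k\le k_*$, and that
\[
r_k\le r_0^{q^k},\qquad S_k\le r_k^{-\zeta}\qquad\text{for }k<k_* .
\]
Applying \eqref{source} to $f=(A^*A+L^*L)e_0$, with adjoints in $X_0$, gives $e_0=T^aw$ and $S_0\lesssim\varepsilon$. Also $r_0\lesssim\varepsilon$, so the claim holds for $k=0$.

\emph{One step.} Assume the claim for some $k<k_*$. We drop the index and mark the next iterate by $+$. Since $\delta<r$, \eqref{cone} gives $\|Ae\|\le4r$. Hence $\|e\|_0+\|E\|\lesssim r^\beta$, where $E=J-A$.

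Put $g=F^\delta(x)+Jd$. Comparison with the zero step gives $\|g\|\le r$ and $\|Ld\|\le1$, so $\|Ad\|\le2r+\|E\|\|d\|_0$. By \eqref{young}, $\|d\|_0\lesssim r^\beta+r^{2\beta-1}\|d\|_0$. As $r$ is small, $\|d\|_0+\|e^+\|_0\lesssim r^\beta$, and in particular $\|e^+\|_0\le\varepsilon_1$. Thus
\[
g=Ae^++\xi+\eta,\qquad\|\eta\|\lesssim r^{2\beta}\le r^{1+\nu}.
\]
By \eqref{source}, $\ip g{Eh}=\ip{T^aw}h_*$ with $\|w\|_*\lesssim r^{1+\beta}$. The normal equation $\ip g{Jh}+r^2\ip{Ld}{Lh}=0$ therefore becomes
\[
e^+=r^2(I-T^2)Ge-GTW^*(\xi+\eta)-GT^aw,\qquad G=\big(T^2+r^2(I-T^2)\big)^{-1}.
\]
Since $t^2+r^2(1-t^2)\ge\max\{t^2,r^2\}$ on $[0,1]$, the norm of $T^\theta G$ is at most $r^{\theta-2}$ for $0\le\theta\le2$. Also $0\le WT^2GW^*\le I$. Using $a+\beta=1+\nu$, we obtain
\begin{align*}
\|e^+\|_*&\le r^\nu S+\delta/r+Cr^\nu\le1+Cr^{\nu-\zeta}\le2,\\
r^+&\le\|Ae^++\xi\|+Cr^{2\beta}\le\delta+Cr^{1+\nu-\zeta},\\
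S^+&\le S+\delta r^{-1-\nu}+C .
\end{align*}
If $r^+>\tau\delta$, the second line gives $\delta\lesssim r^{1+\nu-\zeta}$. Then $r^+\lesssim r^{q+\zeta}$ and $S^+\lesssim r^{-\zeta}$. For small $\varepsilon$, this implies $r^+\le r^q$ and $S^+\le r^{-q\zeta}\le(r^+)^{-\zeta}$. The claim is proved, and the argument includes the case $\delta=0$.

\emph{Stopping.} We may assume $\log(1/r_0)\ge1$ and $\log(1/\delta)\ge1$. If $k_*\ge1$, the inequality $\delta<r_{k_*-1}\le r_0^{q^{k_*-1}}$ gives the bound on $k_*$. Finally, \eqref{cone} gives $\|Ae_{k_*}\|\le2(\tau+1)\delta$, and \eqref{stab} gives the error bound.
\end{proof}

The exponent $\beta$ cannot be improved for this method, however smooth $x_0-x^\dagger$ is. In the next example, \eqref{stab} holds with $\beta=s/(a+s)$.

\begin{proposition}\label{prop:sat}
Let $X_0=Y=\ell^2$, $A=\operatorname{diag}(j^{-a})$, $L=\operatorname{diag}(j^s)$ and $F(x)=A(x-x^\dagger)$, with $a>0$ and $s\ge0$. Suppose that $0\ne x_0-x^\dagger\in X_1$. Then there are arbitrarily small $\delta>0$ and noise vectors of norm $\delta$ for which
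\[
\|x_{k_*}-x^\dagger\|_0\ge\frac{\delta^{s/(a+s)}}{4(1+4\tau^2)} .
\]
In particular, for $L=I$ the procedure is not a regularization method.
\end{proposition}
\begin{proof}
Put $\gamma_j=j^{-a-s}$. For small $\delta$, let $\xi(\delta)$ have norm $\delta$ and components proportional to $\max\{0,(\gamma_j-\delta)(2\delta-\gamma_j)\}$. This is possible because $\gamma_{j+1}/\gamma_j\to1$. With $\xi(0)=0$, the noise depends continuously on $\delta$.

Step $k$ multiplies the $j$th component of the residual by $\lambda_k/(\gamma_j^2+\lambda_k)$. Hence, for small $\delta\ge0$, the norm $r_k(\delta)$ is positive, continuous in $\delta$, and decreases to zero in $k$. Given a small $\delta_1>0$, choose $k$ with $r_k(\delta_1)<2\tau\delta_1$. Since $r_k(0)>0$, there is $\delta\in(0,\delta_1)$ with $r_k(\delta)=2\tau\delta$.

For this $\delta$, we have $k<k_*$. Put $\pi_j=\prod_{i<k_*}\lambda_i/(\gamma_j^2+\lambda_i)$. Then
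\[
j^s(x_{k_*}-x^\dagger)_j=\pi_j\,j^s(x_0-x^\dagger)_j-(1-\pi_j)\,\xi_j/\gamma_j .
\]
On the support of $\xi$ we have $\delta\le\gamma_j\le2\delta$, and the factor $i=k$ gives $1-\pi_j\ge1/(1+4\tau^2)$. On this support, the last term has norm at least $1/(2+8\tau^2)$, while the first term on the right tends to zero in norm as $\delta\to0$. The claim follows because $j^{-s}\ge\delta^{s/(a+s)}$ there.
\end{proof}

\section{Application to problems with loss of derivatives}\label{sec:app}

We work on the torus $\T^n=\R^n/\mathbb Z^n$ and write $|u|_t=\|(I-\Delta)^{t/2}u\|_{L^2}$. We use Moser's standard estimates \cite{Moser}:
\[
|uv|_t\lesssim|u|_t\|v\|_{L^\infty}+\|u\|_{L^\infty}|v|_t,\qquad|\Phi(\cdot,u)|_t\lesssim1+|u|_t .
\]
The second holds for smooth $\Phi$ when the values of $u$ stay in a fixed compact subset of its domain. Constants may now depend on the order of $L$ and on a bound for $\|x_0\|_2$.

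\subsection{Tame maps}

Let $m,\ell\ge1$ and $s\ge m+64(m+\ell)$ be integers. We choose
\begin{equation}\label{choice}
\begin{gathered}
X_0=H^m,\qquad Y=L^2,\qquad L=(I-\Delta)^{s/2}:H^s\to L^2,\\
\sigma=s-m,\qquad\kappa=(m+\ell)/\sigma .
\end{gathered}
\end{equation}
Then $X_t=H^{m+t\sigma}$, completeness is automatic, and the LMMSS step minimizes $|F+Jd|_0^2+|F|_0^2\,|d|_s^2$.

Let $Q$ be the $H^s$-orthogonal projector onto $\N$. In Assumption~\ref{A3}(b) we have $z=Q\varphi$, with $\varphi=(L^*L)^{-1}f$. So that condition amounts to
\begin{equation}\label{proj}
|Q\varphi|_{2\sigma-\ell}\lesssim|\varphi|_{2\sigma+m}+b\,|\varphi|_s .
\end{equation}

\begin{proposition}\label{prop:tame}
Let Assumption~\ref{A1} hold with the choice \eqref{choice}. Suppose that for each $x\in\B\cap X_2$ there are linear operators $A$ and $R$ such that $ARF(x)=F(x)$ and, uniformly in $x$,
\begin{gather}
\|J(x)-A\|\lesssim|F(x)|_{m+\ell},\qquad|Ah|_\sigma\lesssim|h|_s,\label{T0}\\
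|F(x)|_t\lesssim1+|x|_{t+m}\qquad(0\le t\le2\sigma),\label{T1}\\
|Rf|_t\lesssim|f|_{t+\ell}+|x|_{t+\ell}|f|_\ell\qquad(m\le t\le2\sigma-\ell).\label{T2}
\end{gather}
Then Assumption~\ref{A2} holds, and
\begin{equation}\label{RA}
\|RAh\|_\kappa\lesssim\|Ah\|^{1-2\kappa}\|h\|_1^{2\kappa},\qquad\forall h\in X_1 .
\end{equation}
If also $RAh=h$ on $X_1$, then Assumption~\ref{A3} holds.
\end{proposition}
\begin{proof}
Take $e=RF(x)$. On $\B$ the norm $|x|_s$ is bounded, and hence so is $|F(x)|_\sigma$. By \eqref{T0}, \eqref{T2} and interpolation between $L^2$ and $H^\sigma$,
\[
|e|_m+\|J(x)-A\|\lesssim|F(x)|_{m+\ell}\lesssim r^{1-\kappa}.
\]
Moreover, $|e|_{2\sigma-\ell}\lesssim|F(x)|_{2\sigma}+|x|_{2\sigma}\lesssim b$, and $X_{2-\kappa}=H^{2\sigma-\ell}$. This is Assumption~\ref{A2}. Since $X_\kappa=H^{2m+\ell}$, the bound \eqref{RA} follows from
\[
|RAh|_{2m+\ell}\lesssim|Ah|_{2\kappa\sigma}\le|Ah|_0^{1-2\kappa}|Ah|_\sigma^{2\kappa}.
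\]
If $RAh=h$, then $\N=\{0\}$ and \eqref{RA} is Assumption~\ref{A3}(a).
\end{proof}

For $A=J(x)$, these are the usual tame estimates of the Nash-Moser inverse function theorem \cite{Hamilton}. Thus, when the derivative has a tame inverse, Theorem~\ref{thm:main} shows that \emph{LMMSS converges to a zero with order $2-O(1/s)$}. When it has only a tame right inverse, Theorem~\ref{thm:var} applies.

In the next two examples the solutions are not isolated, and the fixed scaling still works. The existence of these solutions is classical. The new statement is that \eqref{s1}--\eqref{s2} finds them.

\subsubsection{Example 1: invariant circles}

Let $V\in C^\infty(\T)$. Let $\omega$ satisfy $|e^{2\pi ij\omega}-1|\ge\gamma|j|^{-\mu}$ for all integers $j\ne0$, with $\gamma>0$ and an integer $\mu\ge1$. Write $u^\pm=u(\cdot\pm\omega)$. Invariant circles with rotation number $\omega$ of the standard map with potential $V$ are given by the zeros of
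\[
F(u)(\theta)=u^+(\theta)-2u(\theta)+u^-(\theta)-V'(\theta+u(\theta))
\]
with $1+u'>0$. If $u$ is a zero, so is $u(\cdot+t)+t$ for every $t$.

\begin{theorem}\label{thm:kam}
Use \eqref{choice} with $m=1$ and $\ell=2\mu+1$. For each $K>0$ there is $\varepsilon>0$ with the following property. If
\[
\|V\|_{C^{2s+1}}\le K,\qquad|u_0|_{2s}\le K,\qquad1+u_0'\ge1/K,\qquad|F(u_0)|_0\le\varepsilon,
\]
then LMMSS started at $u_0$ converges to a zero $\hat u$ with $1+\hat u'>0$, at the rates of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Assumption~\ref{A1} and \eqref{T1} follow from $H^1\subset L^\infty$ and the composition estimate. Choose $\rho$ so that $l=1+u'\ge1/(2K)$ on $\B$. Note that $|l|_s$ is bounded there.

We use the factorization of Levi and Moser \cite{LM}. Differentiating in $\theta$ gives $F(u)'=J(u)l$. Define $Ah=J(u)h-F(u)'h/l$, that is,
\[
Ah=h^++h^--\frac{l^++l^-}{l}\,h .
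\]
Then \eqref{T0} holds, and
\begin{equation}\label{fact}
l\,A(lw)=v-v^-,\qquad\text{where }v=l\,l^+(w^+-w).
\end{equation}

Given $f$, solve $v-v^-=lf-\int lf$ by Fourier series, and fix the additive constant by $\int v/(ll^+)=0$. Then solve $w^+-w=v/(ll^+)$ with $\int w=0$, and put $Rf=lw$. Each of the two equations loses $\mu$ derivatives. For $t\ge1$, the product estimate gives
\begin{gather*}
|v|_t\lesssim|f|_{t+\mu}+|l|_{t+\mu}|f|_1,\qquad|w|_t\lesssim|v|_{t+\mu}+|l|_{t+\mu}|v|_1,\\
|Rf|_t\lesssim|w|_t+|l|_t|w|_1 .
\end{gather*}
These bounds imply \eqref{T2}. By \eqref{fact}, $ARf=f$ whenever $\int lf=0$. This applies to $f=F(u)$, because $\int u'(u^+-2u+u^-)=0$ and $lV'(\theta+u)$ is the derivative of a periodic function. So Proposition~\ref{prop:tame} applies.

If $A(lw)=0$, then $v$ in \eqref{fact} is constant. Integrating $w^+-w=v/(ll^+)$ gives $v=0$, so $w$ is constant. Hence $\N=\R l$. Since $\int l\,Ah=0$, we have $A(h-RAh)=0$, so $h-RAh\in\N$. Thus \eqref{RA} gives Assumption~\ref{A3}(a). Finally, $Q\varphi=\ip\varphi l_{H^s}\,l/|l|_s^2$, where $|l|_s\ge\int l=1$ and $|l|_{2\sigma-\ell}\lesssim b$. This proves \eqref{proj}.
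\end{proof}

Taking $u_0=0$ and $V$ small gives a proof of the KAM theorem for the standard map by LMMSS. The identity \eqref{fact} plays no part in the algorithm.

\subsubsection{Example 2: isometric immersions}

For a metric $g$ on $\T^n$ and a map $u:\T^n\to\R^p$, put
\[
F(u)=(\partial_iu\cdot\partial_ju-g_{ij})_{i\le j}.
\]
Let $M=M(u)$ be the matrix with rows $\partial_iu$ and $\partial_i\partial_ju$, $i\le j$. The map $u$ is called free if these rows are independent at every point.

\begin{theorem}\label{thm:iso}
Use \eqref{choice} with $m=\ell=n+2$. For each $K>0$ there is $\varepsilon>0$ with the following property. If
\[
|g|_{2s}+|u_0|_{2s}\le K,\qquad M(u_0)M(u_0)^T\ge I/K,\qquad|F(u_0)|_0\le\varepsilon,
\]
then LMMSS started at $u_0$ converges to an isometric immersion of $(\T^n,g)$, at the rates of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
The map $F$ is quadratic and continuous, so Assumption~\ref{A1} holds. Choose $\rho$ so that $MM^T\ge I/(2K)$ on $\B$. Then $M$ and $M^\dagger=M^T(MM^T)^{-1}$ are bounded in $H^s$.

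Take $A=J(u)$. Following Nash \cite{Nash}, we write
\[
Ah=D(Mh),\qquad D(v,w)_{ij}=\partial_iv_j+\partial_jv_i-2w_{ij}.
\]
Thus $Rf=M^\dagger(0,-f/2)$ is a right inverse of $A$. The bounds \eqref{T0}--\eqref{T2} follow from Moser's estimates.

For $h\in H^s$, the function $z=h-RAh\in H^{s-1}$ satisfies $Az=0$. Since $D$ commutes with the Fourier truncation $P_N$, the functions $M^\dagger P_N(Mz)+(I-M^\dagger M)P_Nz$ belong to $\N$. They converge to $z$ in $H^{s-1}\subset X_\kappa$. So \eqref{RA} gives Assumption~\ref{A3}(a).

To prove \eqref{proj}, we use translation invariance in the manner of Ebin and Marsden \cite{EM}. Let $\Pi$ be the $H^s$-orthogonal projector onto $(\ker D)^\perp$, and put $Z=\Pi M:H^s\to(\ker D)^\perp$. This operator has null space $\N$ and the bounded right inverse $M^\dagger$. Hence
\[
Q=Q(M)=I-Z^*(ZZ^*)^{-1}Z .
\]
Since $H^s$ is an algebra, this formula defines a smooth map from an $H^s$-neighborhood of $M$ to the bounded operators on $H^s$. Each of its derivatives at $M$ is bounded uniformly in $u\in\B$.

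For the translations $\mathsf t_y$ of the torus, we have $\mathsf t_y(Q(M)\varphi)=Q(\mathsf t_yM)\mathsf t_y\varphi$. Put $k=2\sigma-\ell-s$. If $M,\varphi\in H^{s+k}$, the right-hand side is a $C^k$ function of $y$ with values in $H^s$. Hence $Q\varphi\in H^{s+k}$. By the chain rule, its norm is bounded by finitely many terms of the form
\[
C\,|\varphi|_{s+j_0}|M|_{s+j_1}\cdots|M|_{s+j_i},\qquad j_0+\dots+j_i\le k .
\]
Interpolate each factor between $H^s$ and $H^{s+k}$, and use $|M|_s\lesssim1$ and $|M|_{s+k}\lesssim b$. Each term is then at most a constant times
\[
|\varphi|_{s+k}^{j_0/k}\,(b|\varphi|_s)^{1-j_0/k}\le|\varphi|_{s+k}+b|\varphi|_s .
\]
This proves \eqref{proj}.
\end{proof}

The tangential cone condition fails in every Sobolev neighborhood of a solution $u$ of this problem. Indeed, it would imply $J(u)h=0$ whenever $u+h$ is a nearby solution. But then $J(u)h=-(\partial_ih\cdot\partial_jh)_{i\le j}$, which is nonzero for suitable arbitrarily small rotations $u+h$ of $u$.

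\subsection{Reconstruction of a perfusion coefficient}

Finally, consider the bioheat equation used in \cite{BGB}, here with periodic boundary conditions:
\[
U_t-\Delta U+pU=G\quad\text{in }\T^2\times(0,1),\qquad U(\cdot,0)=U_0 .
\]
Assume that the true coefficient $p^\dagger(x,y)$ and its temperature $U^\dagger$ are smooth, and that $U^\dagger>0$. Let $F(p)=U(p)-U^\dagger$, with values in $Y=L^2(\T^2\times(0,1))$.

\begin{corollary}\label{cor:heat}
Let $L=(\partial_x^s,\partial_y^s)$, with values in $L^2\times L^2$, for any integer $s\ge1$. If $|p_0-p^\dagger|_{2s+1}$ and $\delta$ are small, the discrepancy principle stops LMMSS after $O(\log\log(1/\delta))$ steps, and
\[
\|p_{k_*}-p^\dagger\|_{L^2}\le C\,\delta^{s/(s+2)} .
\]
\end{corollary}
\begin{proof}
Take $X_0=H^{-3/4}$, so that $X_1=H^s$ and $X_2=H^{2s+3/4}$. This choice does not affect the iterates. In two dimensions, multiplication is continuous from $H^1\times H^1$ to $H^{3/4}$. So each $p\in X_0$ acts boundedly from $H^1$ to $H^{-1}$.

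The parabolic operator, together with the initial trace, is then a continuous affine function of $p\in X_0$. It maps $L^2(0,1;H^1)\cap H^1(0,1;H^{-1})$ to $L^2(0,1;H^{-1})\times L^2$, and it is an isomorphism at $p^\dagger$. By a Neumann series, $F$ is analytic near $p^\dagger$ in $X_0$.

The function $w=Ah$ solves $w_t-\Delta w+p^\dagger w=-hU^\dagger$. For a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$, we get
\[
h\int_0^1\chi U^\dagger\,dt=\int_0^1(\chi'w+\chi\Delta w-\chi p^\dagger w)\,dt .
\]
The factor multiplying $h$ is smooth and positive, so $|h|_{-2}\lesssim\|Ah\|$. Interpolation gives \eqref{stab} with $\beta=(s+3/4)/(s+2)\ge7/12$. By Theorem~\ref{thm:noise}, the final error is $O(\delta)$ in $H^{-2}$ and $O(1)$ in $H^s$. A last interpolation gives the claim.
\end{proof}

For the orders $s=1,2,3$ tested in \cite{BGB}, the exponents are $1/3$, $1/2$ and $3/5$. Those experiments use other boundary conditions and finitely many measurements, so the comparison is only qualitative. In \cite[Table 1]{BGB}, dividing the noise by ten costs each derivative scaling one more iteration, and it reduces the error by a factor of about $1.7$ to $2.7$. With $L=I$, the error only moves from $0.586$ to $0.533$. This agrees with the pattern suggested by Corollary~\ref{cor:heat} and Proposition~\ref{prop:sat}.

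\section{Conclusion}\label{sec:final}

A derivative scaling, combined with the damping $\lambda_k=\|F_k\|^2$, turns the Levenberg-Marquardt method into a Nash-Moser scheme. Its fast convergence under an error bound survives a loss of derivatives, also for non-isolated solutions, and it is uniform under spectral discretization. For injective problems with noise, the scaling determines the error exponent.

The results are local. We did not optimize the constants $1/64$ and $31$, and the regularity we require is far above that of sharp Nash-Moser theorems such as \cite{ES}. For injective problems, Theorem~\ref{thm:noise} already covers the low orders used in practice. The smallest order of $L$ that suffices for non-isolated solutions remains open.

\appendix
\section{Some technical proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cex}]
Let $X_0$ consist of the pairs of sequences $x=(u,v)$ with $\|x\|_0^2=\sum_{j\ge1}4^{-j}(u_j^2+v_j^2)<\infty$. Let $L$ be the identity map from $\ell^2\times\ell^2\subset X_0$ to $\ell^2\times\ell^2$. Then $\|x\|_t^2$ is equivalent to $\sum_j4^{(t-1)j}(u_j^2+v_j^2)$. Define $F=A:X_0\to\ell^2$ and its right inverse $R$ by
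\[
(Ax)_j=2^{-j}\big(2^{-\kappa j}u_j-v_j+(1+1/j)v_{j+1}\big),\qquad Rf=\big((2^{(1+\kappa)j}f_j)_j,\,0\big).
\]
Assumption~\ref{A1} is clear. We have $\|RAx\|_{-\kappa}\lesssim\|Ax\|$ and $\|RAx\|_{t-\kappa}\lesssim\|x\|_t$. By interpolation, Assumption~\ref{A2} holds with $e=RAx$, and so does \eqref{RA}.

A null vector of $A$ is determined by its component $v$. Truncating $v$ approximates $h-RAh$ in $X_{1-\kappa}$ by elements of $\N$. This gives Assumption~\ref{A3}(a).

The functional $\Theta(u,v)=v_1-\sum_jj2^{-\kappa j}u_j$ is continuous on $X_1$. On $\N$ the sum telescopes, and $\Theta(u,v)=\lim_jjv_j$. So $\Theta$ vanishes on $\N\cap X_t$ for every $t>1$, but it equals $1$ at $(0,(1/j)_j)\in\N$. Let $Q$ be the orthogonal projector of $\ell^2\times\ell^2$ onto $\N$. Since $X_2$ is dense in $X_1$, the set of $x_0\in X_2$ with $\Theta(Qx_0)\ne0$ is open and dense in $X_2$.

Take such an $x_0$, and suppose that $r_k\to0$ with $r_{k+1}\lesssim r_k^q$ for some $q>1$. Since $F$ is linear, \eqref{weak} reads $r_k^2\ip{Ld_k}{Lw}=-\ip{F_{k+1}}{Aw}$. As $\|Ad_k\|\le2r_k$, this gives $\|d_k\|_1^2\lesssim r_k^{q-1}$ and $\|d_k\|_2\lesssim r_k^{-1}$ whenever $r_k>0$. By interpolation, $\sum_k\|d_k\|_t<\infty$ for some $t\in(1,2)$. So the iterates converge to some $\hat x\in\N\cap X_t$.

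Every $d_k$ is orthogonal to $\N$ in $\ell^2\times\ell^2$, and hence $\hat x=Qx_0$. Then $\Theta(Qx_0)=0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AAFV} M. Ahookhosh, F. J. Arag\'on Artacho, R. M. T. Fleming and P. T. Vuong. Local convergence of the Levenberg-Marquardt method under H\"older metric subregularity. arXiv:1703.07461.

\bibitem{BGB} E. Boos, D. S. Gon\c{c}alves and F. S. V. Baz\'an. Levenberg-Marquardt method with singular scaling and applications. \emph{Appl. Math. Comput.} 474:128688, 2024. arXiv:2305.07755.

\bibitem{EM} D. G. Ebin and J. Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. \emph{Ann. of Math.} 92:102--163, 1970.

\bibitem{ES} I. Ekeland and \'E. S\'er\'e. A surjection theorem for maps with singular perturbation and loss of derivatives. \emph{J. Eur. Math. Soc.} 23:3323--3349, 2021.

\bibitem{F24} R. Filippozzi, E. Boos, D. S. Gon\c{c}alves and F. S. V. Baz\'an. Convergence analysis of Levenberg-Marquardt method with Singular Scaling for nonzero residue nonlinear least-squares problems. arXiv:2408.10370.

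\bibitem{F25} R. Filippozzi, E. Boos, D. S. Gon\c{c}alves and F. S. V. Baz\'an. On the regularization property of Levenberg-Marquardt method with Singular Scaling for nonlinear inverse problems. arXiv:2506.00190.

\bibitem{Hamilton} R. S. Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.} 7:65--222, 1982.

\bibitem{Hanke} M. Hanke. A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems. \emph{Inverse Problems} 13:79--95, 1997.

\bibitem{IN} A. Ishida and S. Nagayasu. Convergence of Levenberg-Marquardt method in Banach spaces. arXiv:2610.39131.

\bibitem{INN} A. Ishida, S. Nagayasu and G. Nakamura. Convergence analysis of Levenberg-Marquardt method for inverse problem with H\"older stability estimate. arXiv:2501.08932.

\bibitem{Jerome} J. W. Jerome. An adaptive Newton algorithm based on numerical inversion: regularization as postconditioner. \emph{Numer. Math.} 47:123--138, 1985.

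\bibitem{JFZ} D. Jiang, H. Feng and J. Zou. Quadratic convergence of Levenberg-Marquardt method for elliptic and parabolic inverse Robin problems. arXiv:1507.01711.

\bibitem{JT} Q. Jin and U. Tautenhahn. Inexact Newton regularization methods in Hilbert scales. arXiv:1009.3868.

\bibitem{LM} M. Levi and J. Moser. A Lagrangian proof of the invariant curve theorem for twist mappings. \emph{Proc. Sympos. Pure Math.} 69:733--746, 2001.

\bibitem{Moser} J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. \emph{Ann. Scuola Norm. Sup. Pisa} 20:265--315, 1966.

\bibitem{Nash} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63:20--63, 1956.

\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg-Marquardt method. \emph{Computing Suppl.} 15:239--249, 2001.

\bibitem{Zehnder} E. Zehnder. Generalized implicit function theorems with applications to some small divisor problems I. \emph{Comm. Pure Appl. Math.} 28:91--140, 1975.

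\end{thebibliography}

\end{document}
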